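\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\newcommand{\blambda}{\boldsymbol{\lambda}}

\begin{document}

\title{Isospectral Steering via a Single Determinant}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the majorization theorem of Sabbagh and Georgiou. The theorem bounds the eigenvalues of a positive definite covariance that is steered, through the differential Lyapunov equation, by a measurable symmetric gain with fixed spectrum. The proof consists of differentiating $\log\det(I+\Sigma_t^p)$ along the covariance path $\Sigma_t$ and letting the integer $p$ grow. It rests on the spectral theorem and the formula for the derivative of a determinant. No exterior algebra, extremal characterization of eigenvalues, eigenvalue perturbation theory, or approximation of the control is needed.
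\end{abstract}

\section{Introduction}\label{sec:intro}

We revisit the question of how far the spectrum of a covariance can be moved by a control gain whose own spectrum is frozen. Such gains arise as optimal controls when an ensemble is steered with minimum shear \cite{SEAG26}, and their reach was studied by Sabbagh and Georgiou in \cite{SG26}.

Specifically, the covariance of particles that follow $\dot{\mathbf x}_t=A_t\mathbf x_t$, with $A_t$ symmetric, evolves according to
\begin{equation}\label{eq:lyap}
\dot\Sigma_t=A_t\Sigma_t+\Sigma_tA_t .
\end{equation}
The main result of \cite{SG26}, Theorem~9 there, concerns $\Sigma_0$ positive definite and $A_t$ with constant eigenvalues. It says that the product of the $k$ largest eigenvalues of $\Sigma_t$ grows at an exponential rate of at most twice the sum of the $k$ largest eigenvalues of $A_t$, with equality for the full determinant.

The difficulty is that this product is neither an explicit nor a smooth function of $\Sigma_t$. We know of four ways to handle it, and each relies on a separate theorem about ordered eigenvalues.
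\begin{itemize}
\item[-] \emph{Exterior powers.} The proof in \cite{SG26} expresses the product through the norm of a compound matrix, in the tradition of \cite{Smith86,Muldowney90}. It needs the singular values of multiplicative compounds, the eigenvalues of additive compounds, the compound differential equation, and a bound on the growth of operator norms.
\item[-] \emph{Volume elements.} One may transport $k$ vectors and differentiate their Gram determinant \cite[Chapter~V]{Temam97}, bounding the derivative by Fan's maximum principle \cite{Fan49}. To return from volumes to eigenvalues one then needs to know that the product is the maximum of $\det(V^\top\Sigma_t V)$ over $V^\top V=I_k$. This comes from interlacing or from the Cauchy--Binet formula.
\item[-] \emph{Product inequalities.} One may approximate the control by piecewise-constant ones and iterate Horn's inequality for the singular values of a product \cite{Horn50}. That inequality is the discrete-time form of the theorem itself. The elementary approach to such inequalities by Li and Mathias \cite{LM99} rests on eigenvalue monotonicity, and so on the min--max principle.
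\item[-] \emph{Eigenvalue derivatives.} One may differentiate each eigenvalue and apply Fan's principle. Since the control is only measurable and eigenvalues may collide, this needs absolute continuity of the ordered eigenvalues and a formula for their derivatives that holds at collisions; see \cite{MDES22} and \cite[Theorem~3.8]{MDES23}.
\end{itemize}

In the present paper we show that none of these theorems is required. We follow instead the polynomial $\det(I+\Sigma_t^p)$. Its logarithmic derivative takes two lines to compute and one line to bound, and its $p$-th root is within a factor $2^{n/p}$ of the product of the eigenvalues of $\Sigma_t$ that exceed $1$. The eigenvalues of the covariance are put in order only at the two end points.

The ingredients are familiar. Normalizing at the $k$-th eigenvalue is the device of \cite{LM99}, and our trace bound \eqref{eq:trace} is the elementary step in the usual proof of Fan's principle. Testing majorization with the functions $\max(s-a,0)$ goes back to Hardy, Littlewood and P\'olya \cite{MOA11}, and $\frac1p\log(1+e^{ps})$ is the standard smoothing of $\max(s,0)$; a similar smoothing is applied to the cost in \cite{SEAG26}. Inequalities for products $\prod_i(1+\lambda_i^p)$ are classically deduced \emph{from} log-majorization, following Weyl \cite{Weyl49}. Our contribution is the observation that along \eqref{eq:lyap} these inequalities can be had directly, so that the deduction can be reversed.

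Section~\ref{sec:problem} fixes the setting and Section~\ref{sec:condition} states the theorem. Sections~\ref{sec:background} and~\ref{sec:proof} contain the entire proof. The remainder is a complement: Section~\ref{sec:reversal} derives a sharper, time-symmetric condition from the same computation, Section~\ref{sec:example} illustrates the difference, and Section~\ref{sec:conclusion} concludes.

\subsection*{Notation}

We write $O(n)$ for the orthogonal group and $\mathbb S^n_{++}$ for the real symmetric positive definite $n\times n$ matrices. The eigenvalues of a symmetric matrix $M$ are $\lambda_1(M)\ge\cdots\ge\lambda_n(M)$. The decreasing rearrangement of a vector $\mathbf x$ is $\mathbf x^\downarrow$, and logarithms of vectors are taken entrywise.

\section{The Problem of Isospectral Steering}\label{sec:problem}

Fix $\Sigma_0\in\mathbb S^n_{++}$, a horizon $T>0$, and a real matrix $D=\diag(\lambda_1(D),\ldots,\lambda_n(D))$ of arbitrary trace. The admissible gains are
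\begin{equation}\label{eq:control}
A_t=U_tDU_t^\top,\qquad t\mapsto U_t\in O(n)\ \text{measurable}.
\end{equation}
These are bounded, so \eqref{eq:lyap}, understood almost everywhere, has a unique absolutely continuous solution. The solution stays positive definite, since $\Sigma_t=\Phi_t\Sigma_0\Phi_t^\top$ with $\Phi_t$ the invertible state-transition matrix of $A_t$. The \emph{reachable set} $\mathcal R(\Sigma_0,D,T)$ consists of the values $\Sigma_T$ produced by admissible gains.

\section{The Majorization Condition}\label{sec:condition}

For $\mathbf x,\mathbf y\in\mathbb R^n$, the \emph{majorization} $\mathbf x\prec\mathbf y$ means that
\[
\sum_{i=1}^k x_i^\downarrow\le\sum_{i=1}^k y_i^\downarrow\qquad\text{for }k\in\{1,\ldots,n\},
\]
with equality at $k=n$. Let $\blambda_0$, $\blambda_T$ and $\blambda_D$ be the vectors of eigenvalues of $\Sigma_0$, $\Sigma_T$ and $D$. The following is the result that we prove in Section~\ref{sec:proof}.

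\begin{theorem}[{Sabbagh and Georgiou \cite[Theorem~9]{SG26}}]\label{thm:main}
Every $\Sigma_T\in\mathcal R(\Sigma_0,D,T)$ satisfies
\begin{equation}\label{eq:major}
\log\blambda_T\prec\log\blambda_0^\downarrow+2T\blambda_D^\downarrow .
\end{equation}
\end{theorem}

The vector on the right is already in decreasing order. Thus \eqref{eq:major} says that
\begin{equation}\label{eq:goal}
\sum_{i=1}^k\log\lambda_i(\Sigma_T)\le\sum_{i=1}^k\log\lambda_i(\Sigma_0)+2T\sum_{i=1}^k\lambda_i(D)
\end{equation}
for each $k$, with equality at $k=n$.

\section{Background and a Technical Lemma}\label{sec:background}

The only background we need is \emph{Jacobi's formula}. If $t\mapsto M_t\in\mathbb S^n_{++}$ is absolutely continuous on $[0,T]$, then so is $\log\det M_t$, and its derivative is $\tr(M_t^{-1}\dot M_t)$ almost everywhere. This is the chain rule combined with $\det(I+H)=1+\tr H+O(\|H\|^2)$.

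\begin{lemma}[Determinant growth]\label{lem:det}
Let $\Sigma_t$ obey \eqref{eq:lyap}--\eqref{eq:control}, let $c\ge0$, and let $p$ be a positive integer. Then, for almost every $t$,
\[
\frac{d}{dt}\log\det(cI+\Sigma_t^p)=2p\,\tr(Q_tA_t),\qquad\text{where }Q_t:=(cI+\Sigma_t^p)^{-1}\Sigma_t^p .
\]
\end{lemma}

\begin{proof}
By the product rule and \eqref{eq:lyap}, the derivative of $\Sigma_t^p$ is a sum of $2p$ terms of the form $\Sigma_t^jA_t\Sigma_t^{p-j}$. The trace is cyclic and $(cI+\Sigma_t^p)^{-1}$ commutes with $\Sigma_t$, so in Jacobi's formula each term contributes
\[
\tr\bigl((cI+\Sigma_t^p)^{-1}\Sigma_t^jA_t\Sigma_t^{p-j}\bigr)=\tr(Q_tA_t).\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

\begin{proof}
Lemma~\ref{lem:det} with $c=0$ and $p=1$ reads $\frac{d}{dt}\log\det\Sigma_t=2\tr D$. This gives equality in \eqref{eq:goal} at $k=n$.

Now fix $k$. Replacing $\Sigma_t$ by $e^{-2t\lambda_k(D)}\Sigma_t/\lambda_k(\Sigma_0)$ and $D$ by $D-\lambda_k(D)I$, with the same $U_t$, preserves \eqref{eq:lyap}--\eqref{eq:control} and subtracts $k\log\lambda_k(\Sigma_0)+2Tk\lambda_k(D)$ from both sides of \eqref{eq:goal}. We may therefore assume that
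\[
\lambda_k(\Sigma_0)=1\qquad\text{and}\qquad\lambda_k(D)=0 .
\]

Take $c=1$ in Lemma~\ref{lem:det}. The symmetric matrix $Q_t$ has eigenvalues of the form $\lambda^p/(1+\lambda^p)\in[0,1]$, so the diagonal entries of $U_t^\top Q_tU_t$ lie in $[0,1]$. Since $\lambda_i(D)\ge0$ for $i\le k$ and $\lambda_i(D)\le0$ for $i>k$,
\begin{equation}\label{eq:trace}
\tr(Q_tA_t)=\sum_{i=1}^n\lambda_i(D)\,(U_t^\top Q_tU_t)_{ii}\le\sum_{i=1}^k\lambda_i(D)=:\delta .
\end{equation}
Integrating the identity of the lemma over $[0,T]$ gives the middle inequality in
\[
\prod_{i=1}^k\lambda_i(\Sigma_T)^p
\;\le\;\det(I+\Sigma_T^p)
\;\le\;e^{2pT\delta}\det(I+\Sigma_0^p)
\;\le\;2^ne^{2pT\delta}\prod_{i=1}^k\lambda_i(\Sigma_0)^p .
\]
The outer two follow from $\det(I+\Sigma^p)=\prod_{i=1}^n(1+\lambda_i(\Sigma)^p)$, where for the last we use $1+\lambda^p\le2\max(1,\lambda)^p$ and $\lambda_k(\Sigma_0)=1$. Taking logarithms, dividing by $p$, and letting $p\to\infty$ yields \eqref{eq:goal}.
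\end{proof}

\section{Time-reversal and a Sharper Condition}\label{sec:reversal}

By running the dynamics backwards, \cite[Section~7]{SG26} obtains a second necessary condition,
\begin{equation}\label{eq:reverse}
\log\blambda_0\prec\log\blambda_T^\downarrow+2T(-\blambda_D)^\downarrow .
\end{equation}
Lemma~\ref{lem:det}, used with several values of $c$ at once, gives one condition that contains both \eqref{eq:major} and \eqref{eq:reverse}. It is the continuous-time form of the Gel'fand--Naimark inequality \cite[Section~III.4]{Bhatia97}, \cite{LM99}, and we do not claim the inequality as new. The choice of test function below is in the spirit of spectral averaging \cite{Simon98}.

\begin{proposition}\label{prop:sharp}
Every $\Sigma_T\in\mathcal R(\Sigma_0,D,T)$ satisfies
\begin{equation}\label{eq:sharp}
\log\blambda_T^\downarrow-\log\blambda_0^\downarrow\prec2T\blambda_D .
\end{equation}
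\end{proposition}

\begin{proof}
Put $\mathbf x=\log\blambda_0^\downarrow$ and $\mathbf y=\log\blambda_T^\downarrow$. We already know that the two sides of \eqref{eq:sharp} have the same sum. Fix $k$ and normalize as in Section~\ref{sec:proof}, which shifts all entries of both sides by the same amount. With $\delta$ as in \eqref{eq:trace}, it suffices to show that
\begin{equation}\label{eq:pos}
\sum_{i=1}^n\max(y_i-x_i,0)\le2T\delta,
\end{equation}
because the left side dominates the sum of any $k$ entries of $\mathbf y-\mathbf x$.

Let $E$ be the union of the intervals $(x_i,y_i)$ over those $i$ with $x_i<y_i$. Write $E$ as a finite, possibly empty, union of disjoint intervals $(a_j,b_j)$, and set
\[
g_p(s)=\frac1p\sum_j\log\frac{e^{pa_j}+e^{ps}}{e^{pb_j}+e^{ps}} .
\]
Lemma~\ref{lem:det} with $c=e^{pa_j}$ and $c=e^{pb_j}$ gives $\frac{d}{dt}\tr g_p(\log\Sigma_t)=2\tr(P_tA_t)$, where
\[
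P_t=\sum_j\bigl[(e^{pa_j}I+\Sigma_t^p)^{-1}-(e^{pb_j}I+\Sigma_t^p)^{-1}\bigr]\Sigma_t^p .
\]
For $\lambda>0$ the function $a\mapsto\lambda^p/(e^{pa}+\lambda^p)$ decreases from $1$ to $0$, so its total drop over disjoint intervals lies in $[0,1]$. Hence the symmetric matrix $P_t$ has its eigenvalues in $[0,1]$, and \eqref{eq:trace} holds with $P_t$ in place of $Q_t$. Integration gives $\sum_i\bigl(g_p(y_i)-g_p(x_i)\bigr)\le2T\delta$. As $p\to\infty$, $g_p(s)$ tends to $\sum_j\bigl(\max(a_j,s)-\max(b_j,s)\bigr)$, which is a primitive of the indicator function $\chi_E$. Therefore
\[
\sum_{i=1}^n\int_{x_i}^{y_i}\chi_E(s)\,ds\le2T\delta .
\]
If $x_i\le y_i$, the $i$-th integral equals $y_i-x_i$. If $y_i<x_i$, it vanishes: a point common to $(y_i,x_i)$ and some $(x_\ell,y_\ell)$ would give $x_\ell<x_i$ and $y_i<y_\ell$, whereas $\mathbf x$ and $\mathbf y$ are ordered in the same way. This proves \eqref{eq:pos}.
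\end{proof}

Summing the first $k$ entries on the left of \eqref{eq:sharp} recovers \eqref{eq:major}. Doing so after negating both sides, which preserves majorization, recovers \eqref{eq:reverse}.

\begin{remark}\label{rem:converse}
Condition \eqref{eq:sharp} is the only restriction on the terminal eigenvalues, as the switching construction of \cite[Theorem~10]{SG26} shows. Let $\mathbf x=\log\blambda_0^\downarrow$ and suppose that $\mathbf y-\mathbf x\prec2T\blambda_D$. A vector majorized by another is a convex combination of its permutations \cite[Chapter~2]{MOA11}, so $\mathbf y-\mathbf x=2T\sum_\pi\alpha_\pi\Pi_\pi\blambda_D^\downarrow$ with permutation matrices $\Pi_\pi$ and convex weights $\alpha_\pi$. Write $\Sigma_0=W\diag(e^{x_i})W^\top$ with $W\in O(n)$. Applying each gain $W\Pi_\pi D\Pi_\pi^\top W^\top$ for a time $\alpha_\pi T$ leads to $\Sigma_T=W\diag(e^{y_i})W^\top$.
\end{remark}

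\section{Numerical Example}\label{sec:example}

Take $n=3$, $T=\frac12$, $D=\diag(1,0,-1)$, and two covariances with
\[
\log\blambda_0=(4,1,-5),\qquad\log\blambda_T=(5,-1,-4).
\]
Conditions \eqref{eq:major} and \eqref{eq:reverse} become $(5,-1,-4)\prec(5,1,-6)$ and $(4,1,-5)\prec(6,-1,-5)$, and both hold. However, the two largest entries of the increment $(1,-2,1)$ add up to $2$, while those of $2T\blambda_D=(1,0,-1)$ add up to $1$. By Proposition~\ref{prop:sharp} the transfer is impossible, whatever the eigenvectors of the two covariances.

\section{Conclusion}\label{sec:conclusion}

The majorization condition for isospectral steering follows from the growth rate of one determinant, $\det(I+\Sigma_t^p)$. Since this is a polynomial in the state, repeated eigenvalues and discontinuous controls call for no separate treatment. The same computation, together with the switching controls of \cite{SG26}, determines which spectra can be reached from a positive definite $\Sigma_0$. It gives no information on eigenvectors, and so it does not settle the problem, raised in \cite{SG26}, of describing $\mathcal R(\Sigma_0,D,T)$ itself when $\Sigma_0$ is not a multiple of the identity.

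\end{document}
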